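# Near-Tight PAC Bounds for Decentralized Pessimistic Model-Based Reinforcement Learning with Pairwise Interacting Vehicles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pessimistic Model-Based Reinforcement Learning (MBRL) lets Connected Autonomous Vehicles (CAVs) learn from data with partial coverage. Existing Probably Approximately Correct (PAC) bounds for range-limited sample sharing place each vehicle in its own copy of the environment. On the road, however, two individually near-optimal policies can be incompatible. We study vehicles that meet in pairs, each using one policy for all partners. We assume a finite realizable model class $\mathcal M$, i.i.d. data, a shared random seed and a fixed discount factor. For every network, we show that one convex program determines the worst-case number of samples per vehicle needed for accuracy $\epsilon$, up to powers of $\ln(|\mathcal M|/\epsilon)$, once $|\mathcal M|$ is polynomially large. The upper bound is attained by a new algorithm, Co-PMBRL, and the lower bound holds for all protocols with the same range. On vertex- and edge-transitive networks the answer is
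$$\frac{C}{\epsilon^4\,|\mathcal B|\;\mathbb E\min\{\tau,\epsilon^{-2}\}},$$
where $C$ is the concentrability coefficient, $|\mathcal B|$ is the number of vehicles in range, and $\tau$ is the time a random walk needs to leave that range. At high accuracy, on connected networks where no vehicle is heard by all, we also determine the dependence on the class, which is $\ln^2|\mathcal M|$ up to powers of $\ln(1/\epsilon)$.

## I. Introduction

Driving data is expensive and covers only a small part of the state-action space. Pessimistic MBRL addresses this by trusting a policy only if it performs well in every model consistent with the data. Uehara and Sun [2] showed that a single agent then needs about $C\ln|\mathcal M|/\epsilon^2$ samples, where $C$ measures how well the optimal policy is covered. Wen, Li, Xu and Zhao [1] carried this principle to fully decentralized fleets. In their algorithm, MA-PMBRL, each of $I$ vehicles merges its neighbors' samples with its own and trains its own pessimistic policy. The leading statistical term of their group bound is of order $\sqrt{C\bar\chi I\ln|\mathcal M|/n}$, where $n$ is the number of samples per vehicle and $\bar\chi$ is the clique cover number of the communication graph.

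That analysis uses parallel Markov Decision Processes (MDPs), in which no vehicle's return depends on another's policy. The motivating application, an unprotected intersection, is different. Yielding to the left and yielding to the right may both be nearly optimal, while a mixture of the two causes collisions. Neighbors hold overlapping but different datasets, so they may break such near-ties differently. Copying a neighbor does not settle the matter, because on a long road that neighbor must agree with vehicles further away.

In this paper, we determine how the communication range affects learning when vehicles interact in pairs. Write $i\sim j$ if vehicles $i$ and $j$ meet, and let $\mathcal B_i$ be the set of vehicles whose data reaches $i$. A *weight system* gives each vehicle a vector $w_i\in\mathbb R^I$ that is supported on $\mathcal B_i$ and has coordinate sum one. With Euclidean norms, define
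$$\kappa(\epsilon)=\min_{w}\ \max_{i\sim j}\Big\{\|w_i-w_j\|^2+\epsilon^2\big(\|w_i\|^2+\|w_j\|^2\big)\Big\}.\tag{1}$$
For i.i.d. data, a shared seed, a fixed discount factor and realizable classes of at most $M$ models, our contributions are as follows.

- We propose Coordinated Pessimistic MBRL (Co-PMBRL). With $C\kappa(\epsilon)/\epsilon^4$ samples per vehicle, up to a factor $O(\ln^4(M/\epsilon))$, every encounter is $\epsilon$-optimal in expectation (Theorem 1).
- We show that every protocol needs $\Omega\big(C\kappa(\epsilon)/(\epsilon^4\ln(1/\epsilon))\big)$ samples when $M\ge I/\epsilon^3$ and $\epsilon$ is below a constant (Theorem 2). If the network is connected and no vehicle is heard by all, the complexity at high accuracy is $C\kappa(0)\ln^2M/\epsilon^4$, up to a factor $O(\ln^3(1/\epsilon))$ (Theorem 3).
- We solve (1) exactly on vertex- and edge-transitive networks (Theorem 4). On an $r$-dimensional torus with range $d$, the complexity is $C(d^{-r}\epsilon^{-2}+d^{-r-2}\epsilon^{-4})$ up to the logarithms above. For $\epsilon\le1/d$, merging all received samples into one buffer loses a factor $d$, up to the same logarithms.

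**Table I. Main notation.**

| Notation | Description |
|---|---|
| $I$, $n$ | Number of vehicles, samples per vehicle |
| $\mathcal G$, $\mathcal B_i$ | Interaction graph, vehicles in range of $i$ |
| $\mathcal M$, $M$, $T^\star$ | Model class, bound on its size, true model |
| $\gamma$, $H$ | Discount factor, $H=1/(1-\gamma)$ |
| $C$ | Bound on the concentrability coefficient |
| $\Delta_{ij}$ | Expected gap when $i$ meets $j$ |
| $n^\star$ | Minimax number of samples per vehicle |

Section II reviews related works and Section III formulates the problem. Section IV presents Co-PMBRL, and Section V proves the upper and lower bounds. Section VI evaluates them on specific networks, and Section VII concludes.

## II. Related Works

### A. Pessimistic and Cooperative Reinforcement Learning

Our coverage condition is that of [2]. Clique covers appear in the cooperative bounds of [1], [3], and [4] studies federated offline RL with a central server. In these works, other agents matter only as sources of data. The incompatibility of separately trained policies is the subject of zero-shot coordination [5].

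### B. Replicability and Coordination on Networks

Two vehicles that do not communicate face a problem close to replicable learning [6], where an algorithm must return the same output on independent datasets. Estimating the bias of a coin with accuracy $\epsilon$ and disagreement probability $\varrho$ takes about $\epsilon^{-2}\varrho^{-2}$ samples [6]. The exponent four is therefore expected without communication. Squared complexity terms appear for finite classes [7] and for high-dimensional means [8], and [9], [10] give replicable algorithms for tabular RL. What is new here is the dependence on an arbitrary pattern of *overlapping* datasets, together with a stable form of pessimism under partial coverage.

Hutchcroft, Rospuskova and Tamuz [11] and Peretz and Kraizberg [12] relate local coordination to amenability of the graph, in a setting with no unknown environment and no global seed. Rospuskova, Tamuz and Zhang [13] give geometric conditions under which agents who observe nearby signals attain common learning of a state. We ask instead for the minimax sample complexity on a given finite network.

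Several tools are borrowed. Our tests combine Scheffé sets [14], the pairwise comparisons of $\rho$-estimation [15], and truncation in the spirit of [16]. Exponential clocks are a standard coupling [17]. Our lower bounds correlate outputs with scores, as is done in differential privacy [18].

## III. Preliminaries and System Model

### A. Preliminaries

*1) Encounters.* An encounter is a discounted MDP controlled by two vehicles. It has a finite state space $\mathcal S$, joint actions $a\in\mathcal A\times\mathcal A$ with $\mathcal A$ finite, a known initial distribution, and a known common reward in $[0,1]$. Its transition kernel $T^\star$ lies in a known class $\mathcal M$ with $|\mathcal M|\le M$, where $M\ge3$. Our upper bounds do not depend on $|\mathcal S|$ or $|\mathcal A|$.

In state $s$, the two vehicles observe $o_1(s)$ and $o_2(s)$, for known maps $o_1,o_2$. A policy maps observations to distributions on $\mathcal A$. Let $V_T(\pi,\pi')\in[0,H]$ be the value under $T$ when the vehicles use $\pi$ and $\pi'$, and put $V_T(\pi)=V_T(\pi,\pi)$. For each $T$, fix a maximizer $\pi_T$ of $V_T(\pi)$. The benchmark is the best fleet-wide policy $\pi^\star=\pi_{T^\star}$.

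*2) Partial coverage.* Let $d^\star$ be the normalized discounted state-action occupancy of $(\pi^\star,\pi^\star)$ under $T^\star$, and let $\rho$ be the data distribution. Write $\lambda_{T,T'}(s,a)$ for the total variation distance between $T(\cdot|s,a)$ and $T'(\cdot|s,a)$.

**Definition 1** (Concentrability [2]). The pair $(T^\star,\rho)$ has concentrability at most $C\ge1$ if
$$\mathbb E_{d^\star}\lambda_{T,T^\star}^2\le C\,\mathbb E_{\rho}\lambda_{T,T^\star}^2\qquad\text{for all }T\in\mathcal M.$$

This holds in particular when $d^\star\le C\rho$.

### B. System Model

A network consists of an undirected interaction graph $\mathcal G$ on $[I]$ without isolated vertices, and sets $\mathcal B_i\subseteq[I]$ with $i\in\mathcal B_i$. Vehicle $k$ holds a dataset $\mathcal D_k$.

In a *protocol*, vehicle $i$ outputs a policy $\pi_i$ that is an arbitrary function of $(\mathcal D_k)_{k\in\mathcal B_i}$ and of a shared seed $\omega$, which is independent of the data. When $\mathcal B_i$ is the $d$-hop neighborhood in a communication graph, this includes every $d$-round scheme with unlimited messages. The protocol may depend on the network, $\mathcal M$, $C$ and $\epsilon$, but not on $T^\star$ or $\rho$.

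Vehicle $i$ uses $\pi_i$ in all its encounters. As in [1], a policy acts on observations and not on the identities of other vehicles. For $i\sim j$, let
$$\Delta_{ij}=V_{T^\star}(\pi^\star)-\mathbb E\,V_{T^\star}(\pi_i,\pi_j).$$

**Definition 2.** The sample complexity $n^\star$ is the least $n\ge1$ with the following property. For every encounter with $|\mathcal M|\le M$, some protocol ensures $\max_{i\sim j}\Delta_{ij}\le\epsilon$ for all $(T^\star,\rho)$ of concentrability at most $C$.

Throughout, $\epsilon\in(0,1)$ and $\gamma\in(0,1)$. The constants $c,c',c_0$ and those in $O(\cdot)$ depend only on $\gamma$.

## IV. The Co-PMBRL Algorithm

A hard constraint set followed by an exact maximization can change abruptly with the data. Co-PMBRL smooths both steps. Its parameters are
$$\eta=\frac{\epsilon}{9H^2},\qquad \xi=\frac{\eta^2}{C},\qquad \Lambda=\ln\frac{8M^2}{\eta},\qquad \beta=\frac1{75\Lambda^2},$$
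and a weight system $w$ that attains $\kappa(\Lambda\epsilon)$.

### A. Weighted Dynamics Model Learning

For models $T,T'$, let $\lambda=\lambda_{T,T'}(s,a)$ and $A=\{s':T'(s'|s,a)>T(s'|s,a)\}$. Define the test
$$f_{T,T'}(s,a,s')=\lambda\big(\mathbb 1\{s'\in A\}-T(A|s,a)-\lambda/2\big).$$
Let $\psi$ clip its argument to $[-\beta,\beta]$. Vehicle $i$ computes
$$y_i(T,T')=\sum_{k\in\mathcal B_i}\sum_{X\in\mathcal D_k}\psi\Big(\frac{w_{ik}f_{T,T'}(X)}{n\xi}\Big),$$
$$G_i(T)=\min\Big\{e^{\Lambda},\ \sum_{T'\in\mathcal M}e^{\Lambda(y_i(T,T')_+-1)}\Big\},\tag{2}$$
where $y_+=\max\{y,0\}$. A small value of $G_i(T)$ means that $T$ fits the data.

### B. Coordinated Pessimistic Policy Selection

A model $T$ *refutes* a candidate $\hat T$ if $V_T(\pi_{\hat T})<V_{\hat T}(\pi_{\hat T})-3H^2\eta$. Define
$$\Xi_i(\hat T)=1+G_i(\hat T)+\sum_{T\text{ refutes }\hat T}\frac1{G_i(T)}.\tag{3}$$
This penalty is small only if $\hat T$ fits the data and no model that fits the data refutes it. The second requirement implements pessimism.

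**Algorithm 1: Co-PMBRL at vehicle $i$**

1. Read independent $\mathrm{Exp}(1)$ variables $(E_T)_{T\in\mathcal M}$ from the shared seed.
2. Receive $\mathcal D_k$ for $k\in\mathcal B_i$, and compute (2) and (3).
3. Select $\hat T_i=\arg\min_T E_T\,\Xi_i(T)$ and deploy $\pi_{\hat T_i}$.

## V. Theoretical Guarantees

### A. Methodology

**Assumption 1** (Data collection). The datasets are independent. Each consists of $n$ i.i.d. transitions with $(s,a)\sim\rho$ and $s'\sim T^\star(\cdot|s,a)$.

Put $\delta(T,T')=\mathbb E_\rho\lambda_{T,T'}^2/\xi$ and $\bar y(T,T')=\mathbb Ef_{T,T'}/\xi$. Since $T(A)+\lambda/2$ is the midpoint of $T(A)$ and $T'(A)$, we have $|f_{T,T'}|\le\lambda$. Moreover,
$$\mathbb E[f_{T,T'}\mid s,a]=\lambda\big(T^\star(A)-T(A)\big)-\frac{\lambda^2}2\le\lambda_{T,T^\star}^2-\frac{\lambda^2}4.$$
It follows that
$$\bar y(T,T')\le\delta(T,T^\star)-\frac{\delta(T,T')}4,\qquad \bar y(T,T^\star)=\frac{\delta(T,T^\star)}2,\qquad \mathbb Ef_{T,T'}^2\le\xi\,\delta(T,T').\tag{4}$$
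By Lemma 2, Jensen's inequality and Definition 1,
$$\delta(T,T^\star)<5\ \Longrightarrow\ |V_T(\pi^\star)-V_{T^\star}(\pi^\star)|\le3H^2\eta.\tag{5}$$

Call $\hat T$ *sound* if $\delta(\hat T,T^\star)<5$ and $T^\star$ does not refute it. A sound candidate satisfies
$$V_{T^\star}(\pi_{\hat T})\ge V_{\hat T}(\pi_{\hat T})-3H^2\eta\ge V_{\hat T}(\pi^\star)-3H^2\eta\ge V_{T^\star}(\pi^\star)-6H^2\eta.$$

Fix $i\sim j$. Let $\mathcal E$ be the event that, for both $y=y_i$ and $y=y_j$,
$$|y(T,T')-\bar y(T,T')|\le\frac{1+\delta(T,T')}{25\Lambda}\qquad\text{for all }T,T'.$$
The gap then decomposes as
$$\Delta_{ij}\le6H^2\eta+H\Big[\underbrace{\mathbb P(\mathcal E^c)}_{\Delta_a}+\underbrace{\mathbb P(\mathcal E,\ \hat T_i\text{ not sound})}_{\Delta_b}+\underbrace{\mathbb P(\mathcal E,\ \hat T_i\ne\hat T_j)}_{\Delta_c}\Big].\tag{6}$$

### B. PAC Bound of Each Encounter

In this subsection, suppose that
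$$\max\{\|w_i\|^2,\|w_j\|^2\}\le n\xi\beta^2.\tag{7}$$

*1) Bounding $\Delta_a$.* Fix $T,T'$ and write $\delta=\delta(T,T')$. Let $Y$ range over the unclipped terms $w_{ik}f_{T,T'}(X)/(n\xi)$. They are independent, and $\sum\mathbb EY=\bar y$. By (4) and (7), $\sum\mathbb EY^2\le\beta^2\delta$.

Since $|Y-\psi(Y)|\le Y^2/\beta$, clipping shifts the mean by at most $\beta\delta$. By Lemma 3, with probability at least $1-2e^{-\Lambda}$,
$$|y_i-\bar y|\le\beta\delta+\beta\sqrt{2\delta\Lambda}+\tfrac43\beta\Lambda\le3\beta\Lambda(1+\delta)=\frac{1+\delta}{25\Lambda}.$$
A union bound gives $\Delta_a\le4M^2e^{-\Lambda}\le\eta$.

*2) Bounding $\Delta_b$.* Define $\bar G$ and $\bar\Xi$ from $\bar y$ through (2) and (3). On $\mathcal E$, (4) gives three facts for each $y\in\{y_i,y_j,\bar y\}$ and the corresponding $G$.

- **(F1)** If $\delta(T,T^\star)\ge5$, then $y(T,T^\star)\ge\frac52-\frac6{25}>2$, so $G(T)=e^\Lambda$.
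- **(F2)** If $\delta(T,T^\star)<5$ and $\delta(T,T')>24$, then $y(T,T')_+=0$.
- **(F3)** If $\delta(T,T')\le24$, then $|y(T,T')-\bar y(T,T')|\le1/\Lambda$.

Since $\bar y(T^\star,T')\le0$, (F2) and (F3) give $G_i(T^\star)\le Me^{1-\Lambda}$. By (5) and (F1), every $T$ that refutes $T^\star$ has $G_i(T)=e^\Lambda$. Hence $\Xi_i(T^\star)\le2$.

A candidate that is not sound either has $G_i=e^\Lambda$ or is refuted by $T^\star$. In both cases its penalty is at least $e^{\Lambda-1}/M$. By Lemma 4, candidates are selected with probability proportional to $q_i=1/\Xi_i$. Therefore $\Delta_b\le2M^2e^{1-\Lambda}\le\eta$.

*3) Bounding $\Delta_c$.* Let $\sigma=\|w_i-w_j\|/\sqrt{n\xi}$, and fix $T,T'$ with $\delta=\delta(T,T')\le24$. Let $Y,Y'$ be the unclipped terms that vehicles $i$ and $j$ attach to the same transition. Then
$$\sum\mathbb E(Y-Y')=0,\qquad \sum\mathbb E(Y-Y')^2\le\sigma^2\delta.$$
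Because $\psi$ is 1-Lipschitz, $y_i-y_j$ has variance at most $\sigma^2\delta$. For its mean, we use
$$\big|(Y-\psi(Y))-(Y'-\psi(Y'))\big|\le|Y-Y'|\,\frac{|Y|+|Y'|}{\beta}.$$
The Cauchy–Schwarz inequality then gives $|\mathbb E(y_i-y_j)|\le2\sigma\delta$. Thus
$$\mathbb E|y_i(T,T')-y_j(T,T')|\le53\sigma.\tag{8}$$

On $\mathcal E$, (F1)–(F3) show that $G_i$ and $G_j$ are within a factor $e$ of $\bar G$. The same then holds for $\Xi$, and for $q$ relative to $\bar q=1/\bar\Xi$. We claim that
$$\mathbb E\big[|G_i(T)-G_j(T)|\,\mathbb 1_{\mathcal E}\big]\le53e^2\Lambda\sigma\,\bar G(T).\tag{9}$$

If $\delta(T,T^\star)\ge5$, the left side is zero by (F1). Otherwise, let $\bar g(T')=e^{\Lambda(\bar y(T,T')_+-1)}$. If $\sum_{T'}\bar g(T')\ge e^{\Lambda+1}$, then both $G_i(T)$ and $G_j(T)$ equal $e^\Lambda$ on $\mathcal E$. In the remaining case $\sum_{T'}\bar g(T')\le e\,\bar G(T)$, and (F2) and (F3) give
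$$|G_i(T)-G_j(T)|\le e\Lambda\sum_{T':\,\delta(T,T')\le24}\bar g(T')\,|y_i(T,T')-y_j(T,T')|.$$
The coefficients $\bar g$ are deterministic, so (8) yields (9) without a union bound over models.

Each time we take reciprocals, we lose a further factor $e^2$. Hence
$$\mathbb E\big[|\Xi_i-\Xi_j|\mathbb 1_{\mathcal E}\big]\le53e^4\Lambda\sigma\,\bar\Xi,\qquad \mathbb E\big[|q_i-q_j|\mathbb 1_{\mathcal E}\big]\le53e^6\Lambda\sigma\,\bar q.$$
Since $\sum_Tq_i(T)\ge e^{-1}\sum_T\bar q(T)$ on $\mathcal E$, Lemma 4 gives $\Delta_c\le53e^7\Lambda\sigma$. Substituting the three bounds into (6) proves the following lemma.

**Lemma 1.** Under Assumption 1, concentrability at most $C$, and (7),
$$\Delta_{ij}\le8H^2\eta+53e^7H\Lambda\,\frac{\|w_i-w_j\|}{\eta}\sqrt{\frac Cn}.$$

Condition (7) holds once $n\ge cC\Lambda^4\max\{\|w_i\|^2,\|w_j\|^2\}/\epsilon^2$. The last term of Lemma 1 is at most $H^2\eta$ once $n\ge cC\Lambda^2\|w_i-w_j\|^2/\epsilon^4$. Both requirements are controlled by $\kappa(\Lambda\epsilon)\le\Lambda^2\kappa(\epsilon)$, which proves our upper bound.

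**Theorem 1** (PAC bound for Co-PMBRL). Under Assumption 1 and concentrability at most $C$, on every network, Co-PMBRL achieves $\max_{i\sim j}\Delta_{ij}\le\epsilon$ whenever
$$n\ge c\,\frac{C\Lambda^2\,\kappa(\Lambda\epsilon)}{\epsilon^4}.$$
In particular, $n^\star\le1+cC\Lambda^4\kappa(\epsilon)/\epsilon^4$, where $\Lambda=O(\ln(M/\epsilon))$.

### C. Lower Bounds for Arbitrary Protocols

We now extract a good weight system from any successful protocol. The weight $w_{ik}$ will be the average sensitivity of vehicle $i$'s action to the distribution of $\mathcal D_k$.

*1) The instance.* Fix $D\ge1$ and $\theta\in[-\frac14,\frac14]^D$. Both vehicles observe the state. There are two absorbing states, *good* and *bad*, and the reward is $1$ in the good state and $0$ elsewhere. The transitions are as follows.

- In the initial state, each vehicle chooses a convention $b\in\{\pm1\}^D$. Different conventions lead to the bad state. A common convention leads to the state $(x,b_x)$, with $x$ uniform in $[D]$.
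- The state $(x,\pm1)$ leads to the good state with probability $\frac12\pm\theta_x$, and otherwise to the bad state.
- There are $D$ further probe states. Probe $x$ leads to the good state with probability $\frac12+\theta_x/\sqrt C$, and otherwise to the bad state.

Let $\rho$ be uniform on the probes. For two parameters $\theta,\theta'$, the expectations in Definition 1 are $\gamma(1-\gamma)\|\theta-\theta'\|^2/D$ and $\|\theta-\theta'\|^2/(CD)$. The concentrability is therefore at most $C$. Let $\mathcal M$ be the grid of parameters with spacing $\epsilon^3/(ID)$, so that $|\mathcal M|\le(ID/\epsilon^3)^D$.

Consider a protocol with $\max_{i\sim j}\Delta_{ij}\le\epsilon$ on $\mathcal M$. Taking each $w_i$ to be the $i$-th basis vector shows that $\kappa(\epsilon)\le4$. We may thus assume $n\le4CD^2\epsilon^{-4}$, since otherwise the bounds below hold trivially.

For $p,p'\in[\frac14,\frac34]$, the Bernoulli KL divergence is at most $\frac{16}3(p-p')^2$. By Pinsker's inequality, the laws $P_\theta$ of all the data satisfy
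$$\mathrm{TV}(P_\theta,P_{\theta'})\le4\sqrt{ID}\,\epsilon^{-2}\,\|\theta-\theta'\|.\tag{10}$$

Let $b_i$ be the convention of vehicle $i$. We append the independent randomness used to draw it to $\omega$, so that $b_i$ is a function of $\omega$ and $(\mathcal D_k)_{k\in\mathcal B_i}$. With $\Gamma=\gamma^2/(1-\gamma)$, the realized gap of an encounter is
$$\Gamma\Big(\frac12+\frac{\|\theta\|_1}D\Big)\ \text{ if }b_i\ne b_j,\qquad \Gamma\,\frac{\|\theta\|_1-\langle b_i,\theta\rangle}D\ \text{ if }b_i=b_j.$$
The first expression always dominates the second. The gap lies in $[0,\Gamma]$ and is $2\Gamma$-Lipschitz in $\theta$ for the maximum norm. By (10), rounding $\theta$ to the grid changes its expectation by at most $6\Gamma\epsilon$.

Put $\zeta=2\epsilon(6+1/\Gamma)$. Then for *every* $\theta\in[-\frac14,\frac14]^D$ and every $i\sim j$,
$$\mathbb P_\theta(b_i\ne b_j)\le\zeta,\qquad \mathbb E_\theta\big[\|\theta\|_1-\langle b_i,\theta\rangle\big]\le\zeta D.\tag{11}$$

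*2) A Gaussian prior.* Let $\alpha=100\zeta$, which is at most $\frac14$ for small $\epsilon$. Draw $g\sim\mathcal N(0,\mathrm{Id}_D)$ and set $\theta_x=\alpha\tanh g_x$. Let $F_x$ be the event that $b_{i,x}$ and $g_x$ have opposite signs. By (11),
$$\frac1D\sum_x\mathbb E\big[|\tanh g_x|\,\mathbb 1_{F_x}\big]\le\frac1{200}.$$
Since $z^2/|\tanh z|\le|z|+z^2$, the Cauchy–Schwarz inequality gives $\frac1D\sum_x\mathbb E[|g_x|\mathbb 1_{F_x}]\le\frac1{10}$. Therefore
$$\mathbb E\langle b_i,g\rangle\ge D\big(\sqrt{2/\pi}-\tfrac15\big)\ge D/2.\tag{12}$$

Let $S_k\in\mathbb R^D$ be the gradient in $\theta$ of the log-likelihood of $\mathcal D_k$. Each transition contributes a centered term of size at most $4/\sqrt C$ to a single coordinate.

Let $v\in\mathbb R^I$ be a unit vector, and let $h\in[-1,1]^D$ be independent of the data given $\theta$. By Hoeffding's lemma, $\sum_kv_k\langle h,S_k\rangle$ is sub-Gaussian with variance proxy $16n/C$. Lemma 5 then gives, for any event $F$ of probability at most $p\le1$,
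$$\mathbb E\Big[\Big|\sum_kv_k\langle h,S_k\rangle\Big|\,\mathbb 1_F\Big]\le p\sqrt{32\,\frac nC\,\ln\frac2p}.\tag{13}$$

*3) Extracting the weights.* Take $D=1$, and define
$$u_{ik}=\alpha\,\mathbb E\big[b_i\,\mathrm{sech}^2(g)\,S_k\big],\qquad m_i=\sum_ku_{ik}.$$
If $k\notin\mathcal B_i$, then given $g$, the score $S_k$ is centered and independent of $b_i$. Hence $u_{ik}=0$. By the chain rule, Gaussian integration by parts and (12),
$$m_i=\mathbb E\Big[\frac{d}{dg}\,\mathbb E(b_i\mid g)\Big]=\mathbb E[b_i\,g]\ge\frac12.$$
So $w_i=u_i/m_i$ is a weight system.

For $i\sim j$, (11) gives $|m_i-m_j|\le2\zeta$. Applying (13) with $p=1$, and then with $F=\{b_i\ne b_j\}$, gives
$$\|u_i\|=O\big(\epsilon\sqrt{n/C}\big),\qquad \|u_i-u_j\|=O\big(\epsilon^2\sqrt{(n/C)\ln(1/\epsilon)}\big).$$
Finally,
$$\|w_i-w_j\|\le\frac{\|u_i-u_j\|}{m_i}+\frac{\|u_j\|\,|m_i-m_j|}{m_im_j}.\tag{14}$$
The objective in (1) at $w$ is therefore $O(\epsilon^4\ln(1/\epsilon)\,n/C)$. This proves the following theorem.

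**Theorem 2** (Lower bound on every network). Under Assumption 1, if $\epsilon\le c_0$ and $M\ge I/\epsilon^3$, then
$$n^\star\ge c\,\frac{C\,\kappa(\epsilon)}{\epsilon^4\ln(1/\epsilon)}.$$

Theorems 1 and 2 leave the power of $\ln M$ open. Appendix B uses the instance with large $D$ to settle it at high accuracy.

**Theorem 3** (Dependence on the model class). Under Assumption 1, suppose that $\mathcal G$ is connected and that no vehicle belongs to every $\mathcal B_i$. If $M^{-1/4}\le\epsilon\le c_0(I\ln M)^{-10}$, then
$$c\,\frac{C\,\kappa(0)\ln^2M}{\epsilon^4\ln^3(1/\epsilon)}\ \le\ n^\star\ \le\ c'\,\frac{C\,\kappa(0)\ln^2M}{\epsilon^4}.$$

## VI. Impact of the Communication Range

### A. A Random-Walk Formula

Let $\mathcal G$ be vertex- and edge-transitive, and let $\mathcal B_i$ be the ball of radius $d$ around $i$, of size $|\mathcal B|$. Let $P$ be the transition matrix of simple random walk on $\mathcal G$. Start the walk at a uniform point of a ball, and let $\tau$ be its exit time from that ball.

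Let $Q_k$ be the restriction of $(1+\epsilon^2)\mathrm{Id}-P$ to $\mathcal B_k$. Expanding $Q_k^{-1}$ as a power series gives
$$m:=\langle\mathbf 1,Q_k^{-1}\mathbf 1\rangle=|\mathcal B|\;\mathbb E\sum_{l=1}^{\tau}(1+\epsilon^2)^{-l}.$$

For any weight system, the column $w_{\cdot k}$ is supported on $\mathcal B_k$. The average over edges of the expression in (1) equals $\frac2I\sum_k\langle w_{\cdot k},Q_kw_{\cdot k}\rangle$. If column $k$ sums to $z_k$, its quadratic form is at least $z_k^2/m$ by the Cauchy–Schwarz inequality. Since $\sum_kz_k=I$, we obtain $\kappa(\epsilon)\ge2/m$.

Conversely, take $w_{\cdot k}=Q_k^{-1}\mathbf 1/m$. This matrix is invariant under automorphisms of $\mathcal G$. Its row sums are therefore all equal, and hence equal to one. Every edge has the same value in (1), namely $2/m$. Thus $\kappa(\epsilon)=2/m$.

The sum over $l$ lies between $\tau/(1+\epsilon^2\tau)$ and $\min\{\tau,\epsilon^{-2}\}$. Combining these facts with Theorems 1 and 2 gives the following result, where $\tilde\Theta$ hides powers of $\ln(M/\epsilon)$.

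**Theorem 4.** On a vertex- and edge-transitive network with range $d$,
$$\kappa(\epsilon)=\frac{2}{|\mathcal B|\;\mathbb E\sum_{l=1}^{\tau}(1+\epsilon^2)^{-l}}.$$
Under the hypotheses of Theorem 2,
$$n^\star=\tilde\Theta\Big(1+\frac{C}{\epsilon^4\,|\mathcal B|\;\mathbb E\min\{\tau,\epsilon^{-2}\}}\Big).$$

The same bounds hold for the group criterion, in which $\Delta_{ij}$ is averaged over edges. Indeed, the seed can relabel the fleet by a uniformly random automorphism. In our lower-bound instance, this makes every edge's gap equal to the average.

The optimal weights have a simple meaning. Vehicle $i$ weights $\mathcal D_k$ by the expected discounted time that a walk from $i$ stays in range of $k$. Distant neighbors count for less, although their data is equally good.

### B. Examples

*1) Ring roads and grids.* Take the torus $\mathbb Z_L^r$ with $r$ fixed, $d\ge1$ and $L\ge2d+3$. Constants here may depend on $r$. We have $|\mathcal B|=\Theta(d^r)$.

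Optional stopping gives $\mathbb E\tau\le(d+1)^2$. From any point within distance $d/2$ of the center, Doob's inequality gives $\tau\ge d^2/(8r)$ with probability at least $\frac12$. Hence
$$n^\star=\tilde\Theta\Big(1+\frac{C}{d^{\,r}\epsilon^2}+\frac{C}{d^{\,r+2}\epsilon^4}\Big).$$
The last term is the cost of interaction. It dominates the middle term until the range reaches $d\approx1/\epsilon$.

*2) Merged buffers.* Suppose that each vehicle's policy is unchanged when the datasets in its range are permuted, as happens when they are merged into one buffer. In the proof of Theorem 2, $u_{ik}$ is then constant over $k\in\mathcal B_i$, so the extracted weights are uniform.

On the torus, uniform weights have $\|w_i-w_j\|^2=\Theta(d^{-r-1})$. Every such protocol therefore needs $\Omega\big(Cd^{-r-1}\epsilon^{-4}/\ln(1/\epsilon)\big)$ samples. This exceeds the optimal interaction term by a factor $d$, up to logarithms.

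*3) Clique covers.* Let $d+1$ divide $I$, with $I\ge3(d+1)$. A ring with range $d$ and a disjoint union of cliques of size $d+1$ have communication graphs with the same clique cover number, $I/(d+1)$. For the cliques $\tau=\infty$, and the complexity scales as $\epsilon^{-2}$. For the ring it scales as $\epsilon^{-4}$. The clique cover number thus does not determine the rate for interacting vehicles.

## VII. Conclusion and Discussion

We have characterized, up to logarithmic factors, the sample complexity of decentralized offline MBRL under partial coverage when vehicles interact in pairs. It depends both on how much data a vehicle hears and on how slowly the weights on that data can vary across the interaction graph.

Several questions remain open. Co-PMBRL enumerates pairs of models, so it is not efficient for neural model classes. We have not optimized the dependence on $\gamma$, and the power of $\ln M$ is determined only in the regime of Theorem 3. The lower bound in that theorem uses a large action set and the coefficient of Definition 1, and the power may be smaller under a density-ratio bound. Finally, data from different behavior policies, or from adaptively changing ones, falls outside Assumption 1.

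## Appendix A. Useful Lemmas

**Lemma 2** (Simulation lemma). $|V_T(\pi^\star)-V_{T^\star}(\pi^\star)|\le H^2\,\mathbb E_{d^\star}\lambda_{T,T^\star}$.

*Proof.* Let $v:\mathcal S\to[0,H]$ be the value function of $(\pi^\star,\pi^\star)$ under $T$. Telescoping its Bellman equation along a trajectory of $T^\star$ shows that the difference equals $\gamma H\,\mathbb E_{d^\star}[(T-T^\star)v]$. ∎

**Lemma 3** (Bernstein's inequality [19]). A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $v$, has absolute value at most $\sqrt{2vx}+\frac23bx$ with probability at least $1-2e^{-x}$.

**Lemma 4** (Exponential clocks, cf. [17]). Let $q,q'$ be positive functions on a finite set, and let $E_T$ be independent $\mathrm{Exp}(1)$ variables. The minimizer of $E_T/q(T)$ has law proportional to $q$. It differs from the minimizer of $E_T/q'(T)$ with probability at most $\sum|q-q'|\big/\sum q$.

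*Proof.* The first claim is the usual race of exponential variables. Let $q_-=\min\{q,q'\}$ and $q_+=\max\{q,q'\}$. Both minimizers equal $T$ if $E_T/q_-(T)<E_{T'}/q_+(T')$ for all $T'\ne T$. This has probability at least $q_-(T)/\sum q_+$. Summing over $T$ proves the second claim. ∎

**Lemma 5.** If $\mathbb Ee^{zZ}\le e^{z^2s^2/2}$ for all real $z$, and $\mathbb P(F)\le p\le1$, then $\mathbb E[|Z|\mathbb 1_F]\le ps\sqrt{2\ln(2/p)}$.

*Proof.* For $z>0$, Jensen's inequality gives $e^{z\,\mathbb E[|Z|\mid F]}\le2e^{z^2s^2/2}/\mathbb P(F)$. Optimize over $z$, and note that $x\sqrt{\ln(2/x)}$ is increasing on $(0,1]$. ∎

## Appendix B. Proof of Theorem 3

Let vectors $u_i$ be supported on $\mathcal B_i$, and put $U=\max_{i\sim j}\|u_i-u_j\|$. Every coordinate vanishes at some vehicle, and $\mathcal G$ is connected. Hence
$$|u_{ik}|\le IU,\qquad \|u_i\|\le I^{3/2}U.\tag{15}$$

*Upper bound.* Applying (15) to a minimizer for $\kappa(0)$ gives
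$$\kappa(0)\ge I^{-4},\qquad \kappa(\Lambda\epsilon)\le(1+2\Lambda^2\epsilon^2I^3)\,\kappa(0).$$
In the stated range of $\epsilon$, we have $\Lambda=O(\ln M)$ and $\kappa(\Lambda\epsilon)\le2\kappa(0)$. The upper bound follows from Theorem 1.

*Lower bound.* Use the instance of Section V-C with $D=\lfloor\ln M/(4\ln(1/\epsilon))\rfloor\ge1$. Since $ID\le1/\epsilon$, its class has at most $\epsilon^{-4D}\le M$ models.

Put $t=\epsilon^{1/4}$. Then $I^{5/2}Dt\le c_0^{1/4}$, which we may take as small as needed. Let $g,g'$ be independent standard Gaussian vectors, and let $g_s=g\cos s+g'\sin s$. Draw the data with parameter $\alpha\tanh g_t$. The proof has four steps.

*Step 1: a vehicle's convention is nearly determined by $\theta$ and $\omega$.* Fix $\theta$ and $k$, and choose $j$ with $k\notin\mathcal B_j$. By (11) and connectivity, $\mathbb P(b_1\ne b_j)\le I\zeta$. Resampling $\mathcal D_k$ leaves $b_j$ unchanged, so it changes $b_1$ with probability at most $2I\zeta$.

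Resampling all datasets in turn changes $b_1$ with probability at most $2I^2\zeta$. Therefore
$$\mathbb E_\omega\Big[1-\max_b\mathbb P_\theta(b_1=b\mid\omega)\Big]\le2I^2\zeta.\tag{16}$$
Call $(\theta,\omega)$ *settled* if this maximum exceeds $\frac34$, and call a maximizer its *mode*. For each $\theta$, the pair is unsettled with probability at most $8I^2\zeta$.

*Step 2: the mode is stable from $g$ to $g_t$.* Except with probability $2\cdot10^{-4}$, we have $\|g\|^2+\|g'\|^2\le10^4D$. In that case the path $g_s$ has speed at most $100\sqrt D$.

Divide $[0,t]$ into $N=\lceil800\,\alpha\sqrt I\,Dt/\epsilon^2\rceil$ equal steps. By (10), the data laws at consecutive points are within total variation distance $\frac12$. Two consecutive settled points therefore have the same mode.

Each $g_s$ is independent of $\omega$. By (16), the probability that $b_1$ differs from the mode at $(\alpha\tanh g,\omega)$ is at most
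$$2\cdot10^{-4}+8(N+1)I^2\zeta+2I^2\zeta=2\cdot10^{-4}+O(I^{5/2}Dt)\le10^{-3}.\tag{17}$$

*Step 3: the total sensitivity is of order $D$.* Define
$$p_{i,b}(g)=\mathbb P(b_i=b\mid g,\omega),$$
which is smooth in $g$. At most one $b$ has $p_{1,b}(g)>\frac12$. Call it $b^*$, and read terms that involve $b^*$ as zero if there is none. Put
$$m_i=2\,\mathbb E\big\langle b^*,\nabla p_{i,b^*}(g)\big\rangle,$$
where the gradient is taken with the convention held fixed.

Let $\chi(z)=(2z-1)_+$. Gaussian integration by parts for Lipschitz functions gives
$$m_1=\mathbb E\sum_b\chi(p_{1,b})\,\langle b,g\rangle.$$
The variable $R=\sum_b\big(p_{1,b}-\chi(p_{1,b})\big)$ is a sum of nonnegative terms and is at most one. By (17), $\mathbb ER\le2\cdot10^{-3}$. Using (12) for $g_t$ and the Cauchy–Schwarz inequality,
$$m_1\ge\mathbb E\langle b_1,g\rangle-\mathbb E\big[R\,\|g\|_1\big]\ge\cos t\;\mathbb E\langle b_1,g_t\rangle-D\sqrt{2\cdot10^{-3}}\ge\frac D4.$$

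Integration by parts in $g'$ gives $\nabla p_{i,b}=\cot t\;\mathbb E[g'\,\mathbb 1\{b_i=b\}\mid g,\omega]$. Since $b^*$ is independent of $g'$, for $i\sim j$ we obtain
$$|m_i-m_j|\le\frac2t\,\mathbb E\big[|\langle b^*,g'\rangle|\,\mathbb 1\{b_i\ne b_j\}\big]\le\frac{2\sqrt{D\zeta}}t=O(t\sqrt D).\tag{18}$$
Summing along paths from vehicle $1$ shows that $m_i\ge D/8$ for all $i$.

*Step 4: extracting the weights.* Let $h_x=b^*_x\,\mathrm{sech}^2(g_{t,x})$, and define
$$u_{ik}=2\alpha\cos t\;\mathbb E\big[\mathbb 1\{b_i=b^*\}\,\langle h,S_k\rangle\big].$$
The chain rule gives $\sum_ku_{ik}=m_i$. As before, $u_{ik}=0$ for $k\notin\mathcal B_i$.

The vector $h$ is a function of $(g,g',\omega)$, so (13) applies with $F=\{b_i\ne b_j\}$. It gives
$$U=\max_{i\sim j}\|u_i-u_j\|=O\big(\epsilon^2\sqrt{(n/C)\ln(1/\epsilon)}\big),$$
with no dependence on $D$. For $w_i=u_i/m_i$, inequalities (14), (15) and (18) yield $\|w_i-w_j\|\le9U/D$. Therefore
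$$\kappa(0)=O\Big(\frac{n\,\epsilon^4\ln(1/\epsilon)}{CD^2}\Big).$$
Since $D\ge\ln M/(8\ln(1/\epsilon))$, this is the claimed lower bound. ∎
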